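# From AND to OR: Continued Gradient Flow Makes a Transformer Unlearn Word Co-occurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Kailkhura, Wang and Liang showed that gradient flow trains a one-layer softmax transformer to detect whether two target words both occur in a sentence. Attention stays almost uniform throughout the two phases they analyze. We determine what happens when it finally moves. We keep their model, data, loss and random initialization, train all four weight matrices together, and let the width $m$ grow. The network classifies every sentence correctly until a sharp time $T=\exp(m^{3/4+o(1)})$, and we compute $\log T$ to leading order. A third phase then begins, in which the queries of rare words memorize the training labels. The training loss keeps falling, but the network comes to compute the OR of the two words on new sentences, instead of their AND. Over a large vocabulary, its test error rises from $0$ to $1/3$, and to nearly $1$ for other class proportions. The labels are noiseless and the sample can be arbitrarily large. The failure does not occur if the keys and queries are frozen.

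## 1 Introduction

A main goal of the theory of transformer training is to explain what attention learns and whether it helps. The question is hard when keys, queries, values and the output layer move together from a random start. Yang et al. [YKWL24] analyzed such dynamics for word co-occurrence. In their Phase 1, the linear layer learns to classify. In their Phase 2, the attention scores between the two targets increase, and the training and test losses fall to $1/\mathrm{poly}(m)$.

This suggests that attention is learning the co-occurrence. However, the scores change by only $o(1)$ in that analysis, so the trained network is still a bag-of-words classifier. We follow the same trajectory until attention has changed completely, and find that it destroys the rule the network had learned.

Our contributions are as follows.

- **A sharp time for attention to move.** We give an explicit $T$ such that attention is asymptotically uniform at time $T^\kappa$ for $\kappa<1$, and is not for $\kappa$ just above $1$.
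- **AND turns into OR.** For sentences of length $L$, during a window of times near $T^{2L}$, the network accepts every new sentence that contains at least one target. This holds for every sample size $n\ge L^2$.
- **A method for the nonlinear phase.** We reduce training to a rank-one gradient flow of the minimum margin. We follow this flow from its escape from uniform attention to saturation, without solving for the weights that the loss gives to the samples.

### 1.1 Related Work

**Training dynamics of attention.** The closest work is [YKWL24]. Attention also lags the output layer in [HLY25, HG26], where its later learning is beneficial. Max-margin token selection with a fixed head is studied in [TLTO23, SCWZ24]. Joint training of values and scores produces one-hot attention in the model of [VRF26]. Condensation and later stages of attention learning are studied in [CLXL26]. In [SS24], attention memorizes label noise while generalization is preserved.

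**Loss of generalization late in training.** Lyu et al. [LJL+24] construct "misgrokking" in diagonal linear networks, using large initialization and weight decay. Late collapse of test accuracy is observed empirically in [PM26]. Our result needs no large initialization, weight decay or label noise. We know of no earlier published proof of such a collapse in a fully trained softmax transformer.

**Tools.** The smoothed margin and the monotonicity of the normalized margin come from Lyu and Li [LL20]. Our analysis of Phase 2 is a quantitative form of the max-margin bias of [SHN+18]. We also use the ideas of rank-one escape from small initialization [LLL21], balancedness [DHL18], and the stability estimate for subgradient flows [Bre73]. We prove the versions we need.

## 2 Problem Setting

**Notations.** $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. The symbols $\lesssim,\gtrsim,\asymp$ hide constant factors. A quantity is $m^{o(1)}$ if its logarithm is $o(\log m)$ in absolute value.

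### 2.1 Data Model

Words are orthonormal vectors $\mu_1,\dots,\mu_d$. By rotation invariance we take them to be the standard basis. The *targets* $\mu_1,\mu_2$ and the common word $\mu_3$ are called *frequent*. All other words are *rare*.

**Definition 2.1 (Data distribution).** A sentence has $L$ words, contains $\mu_3$ once, and belongs to one of three classes.

| Class $j$ | Probability | Targets (once each) | Label $y_j$ |
|---|---|---|---|
| $+$ | $\pi_+$ | both | $+1$ |
| $-$ | $\pi_-$ | one, chosen uniformly | $-1$ |
| $0$ | $\pi_0$ | none | $-1$ |

The other positions hold independent uniform rare words. We fix any positive proportions with $\pi_+<4\pi_-$. The distribution of [YKWL24] is $(\pi_+,\pi_-,\pi_0)=(1/2,1/3,1/6)$.

We use the assumption of [YKWL24] on the training set.

**Assumption 1.** Class $j$ has exactly $n_j=\pi_jn$ training sentences, and class $-$ is split equally between the two targets. No rare word appears twice in the training set.

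For independently drawn words, the last property holds with high probability when $d\gg(nL)^2$. A sentence is *fresh* if none of its rare words appears in training. A test sentence is fresh with probability at least $1-nL^2/(d-3)$.

### 2.2 Transformer Architecture and Training

For $X=[x_1,\dots,x_L]$, the network is
$$F(X)=\sum_{l=1}^L\sum_{j=1}^{m_1}a_jw_j^\top W_VX\,\mathrm{Softmax}\Big(\frac{X^\top W_K^\top W_Qx_l}{\sqrt m}\Big),$$
with $W_Q,W_K,W_V\in\mathbb R^{m\times d}$ and $w_j\in\mathbb R^m$. Put $u=\sum_ja_jw_j$ and $G=W_V^\top u$. We call $G_k$ the *value* of word $k$. Each query contributes to $F$ an attention-weighted average of the values in its sentence.

**Initialization.** The signs $a_j=\pm1$ are random and fixed. The entries of the $w_j$ are independent $\mathcal N(0,\sigma_1^2)$. Those of $W_Q,W_K,W_V$ are independent $\mathcal N(0,\sigma_0^2)$.

**Training.** The $w_j$ and the three matrices follow gradient flow, in time $t$, on $\widehat{\mathcal L}=\frac1n\sum_i\ell(y_iF(X_i))$, where $\ell(x)=\log(1+e^{-x})$.

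**Condition 1.** We fix $L\ge L_0$, $n\ge L^2$ and $d\ge nL$, where $L_0$ depends only on the proportions. We let $m\to\infty$, with each of $m_1$, $\sigma_1$ and $\sigma_0\sqrt m$ equal to $m^{o(1)}$.

This covers the initialization scales of [YKWL24] when $m_1$ is polylogarithmic.

## 3 Main Results

**Challenges.** By the time attention moves, the margins are of order $m^{3/4+o(1)}$. The sample weights $-\ell'(y_iF(X_i))$ then react almost discontinuously to the parameters. Moreover, positive and negative sentences pull the shared keys and queries in opposite directions.

**General idea.** Once the margins are large, gradient flow ascends the smallest margin. It does so first through the values and later, much faster, through attention. We analyze the second motion using inequalities that hold for any sample weights supported on the smallest margins.

Let $\chi(X)\in\mathbb R^d$ count the words of $X$, and let $\chi_i=\chi(X_i)$. Let $G^*=\sum_i\lambda_i^{\rm svm}y_i\chi_i$ be the minimum-norm vector with $y_i\langle G^*,\chi_i\rangle\ge1$ for all $i$. Define
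$$\xi_i=\frac1L\,\chi_i\odot\Big(G^*-\frac{\langle G^*,\chi_i\rangle}{L}\Big),\qquad M^*=\sum_i\lambda_i^{\rm svm}y_i\,\xi_i\chi_i^\top,\qquad\sigma=\|M^*\|,$$
$$T=\exp\Big(\sigma_1\sqrt{m_1}\,m^{3/4}\sqrt{\frac{\log m}{2\sigma}}\Big),\qquad\kappa_*=LG_1^*.$$
By Lemma A.1, $G^*\approx(2,2,-3,0,\dots,0)$, $\sigma\approx19.96/L$ and $\kappa_*=2L+O(1)$.

The following theorems hold under Assumption 1 and Condition 1, with probability tending to one over the initialization. Each describes the network at time $t=T^\kappa$ for a fixed $\kappa$. In every case the training loss is $T^{-\kappa+o(1)}$.

**Theorem 3.1 (Phase 2 lasts until $T$).** Let $0<\kappa<1$.

- Every attention weight is within $m^{-\Omega(1)}$ of $1/L$.
- For every sentence, $F(X)=(\kappa\langle G^*,\chi(X)\rangle+o(1))\log T$.
- The test error is zero, and the test loss is at most $T^{-\kappa/2}$.

If $W_Q$ and $W_K$ are frozen at initialization, these statements hold for every $\kappa>0$.

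Thus the bag-of-words classifier survives far beyond polynomial time. The next theorem shows that $T$ is the true end of this phase.

**Theorem 3.2 (Phase 3).** Let $1<\kappa\le\kappa_*-1/L$.

- Some attention weight on the training set differs from $1/L$ by $\Omega(1)$.
- The score matrix $W_K^\top W_Q/\sqrt m$ is within $m^{-\Omega(1)}$ of a rank-one matrix.
- The values keep their direction: $G=(G^*+o(1))\log T$.

So all progress on the loss in Phase 3 is, to leading order, due to attention. Our main theorem describes where that progress leads.

**Theorem 3.3 (AND becomes OR).** Let $\kappa_*-1\le\kappa\le\kappa_*-1/L$.

- In each positive training sentence, the $L$ queries together place attention at least $L-0.6$ on the targets. In each negative training sentence, every rare word places attention at least $0.6$ on $\mu_3$.
- Every fresh sentence satisfies
$$\frac{F(X)}{\log T}\ \begin{cases}\ge5&\text{if it contains both targets,}\\ \ge1/2&\text{if it contains exactly one,}\\ \le-2&\text{if it contains neither.}\end{cases}$$
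- The test error is within $nL^2/(d-3)$ of $\pi_-$. The test loss is at least $\frac{\pi_-}2\big(1-\frac{nL^2}{d-3}\big)\log T$.

The mechanism is visible from the values $(2,2,-3)$. A positive sentence has margin at most $2L$, and approaches it only if *all* its queries attend to the targets. A negative sentence can reach almost $3L$ by sending its rare queries to $\mu_3$, so it can do without its frequent queries. The positive sentences therefore win the frequent queries.

On a fresh sentence with one target, the rare queries are untrained and contribute about $2-3=-1$ in total. The two frequent queries attend to the target and contribute nearly $2$ each. The output is positive.

**Remark 3.4.** $T$ is large because the gradient is small. The whole path up to these times has length at most $m^{1/4+o(1)}$ (Lemma A.2). Unit-speed gradient flow therefore reaches the OR classifier in time at most $m^{1/4+o(1)}$.

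## 4 Proof Outline: Gradient Flow Beyond the Second Phase

### 4.1 Phase 2: Selection of a Rank-One Direction

We rescale so that values and attention move in a common time $s$ (Appendix A). The values grow linearly along $G^*$, and the normalized sample weights approach the normalized multipliers $\lambda^{\rm svm}$ in $L^2$. This identifies the limit behind the "automatic balancing of gradients" of [YKWL24].

The rescaled keys and queries start at size $m^{-1/4+o(1)}$. They grow like $e^{\Theta(s^2)}$ along the top singular pair of $M^*$, which determines $T$. A stability estimate then lets us replace the true trajectory by a symmetric rank-one *reference flow* (Appendix B).

### 4.2 Phase 3: Memorization by Rare Queries

The central step is the following statement about the reference flow.

**Proposition 4.1 (Abbreviated from Proposition C.1).** The normalized margin rises from $1$ to $\kappa_*-1/(2L)$ before the direction of the values changes.

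The proof in Appendix C has four steps.

1. **Leaving uniform attention.** In suitable coordinates the linearized system preserves the positive orthant for all sample weights. This fixes the orientation of the keys, and a convexity inequality preserves it afterwards.
2. **The frequent queries move first.** Their gradients cannot all cancel, so the margin increases by a constant.
3. **The rare queries take over.** They outgrow the rare keys and drive the frequent keys to size $(nL)^{1/4}$.
4. **Saturation.** The negative sentences have only a bounded total weight left to spend. The positive sentences then turn all their queries toward the targets.

## 5 Discussion and Future Directions

In this model the bag-of-words phase generalizes, and the subsequent learning of attention undoes it. The small early changes in the scores do not predict whether trained attention will help. This is consistent with the test-loss guarantee of [YKWL24], which concerns polynomial times.

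The result has three limitations. The width tends to infinity with $L,n,d$ fixed, and the width needed by the proof is very large. The proof uses the exact symmetry of Assumption 1. Finally, we make no claim after the window of Theorem 3.3, and we do not know whether the AND rule is ever recovered.

## References

- [Bre73] H. Brezis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, 1973.
- [CLXL26] Z.-A. Chen, P. Lin, Z.-Q. J. Xu, T. Luo. Focus and dilution: the multi-stage learning process of attention. arXiv:2605.01199.
- [DHL18] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS 2018.
- [HG26] Y. Han, D. Ghoshdastidar. Training dynamics of transformers on unbounded inputs: attention learning can lag output layer learning. arXiv:2610.20337.
- [HLY25] R. Huang, Y. Liang, J. Yang. How transformers learn regular language recognition. arXiv:2505.00926.
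- [LJL+24] K. Lyu, J. Jin, Z. Li, S. Du, J. Lee, W. Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. ICLR 2024.
- [LL20] K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR 2020.
- [LLL21] Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR 2021.
- [PM26] H. Prakash, C. Martin. Late-stage generalization collapse in grokking. arXiv:2602.02859.
- [SCWZ24] H. Sheen, S. Chen, T. Wang, H. Zhou. Implicit regularization of gradient flow on one-layer softmax attention. arXiv:2403.08699.
- [SHN+18] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. JMLR 2018.
- [SS24] K. Sakamoto, I. Sato. Benign overfitting in token selection of attention mechanism. arXiv:2409.17625.
- [TLTO23] D. A. Tarzanagh, Y. Li, C. Thrampoulidis, S. Oymak. Transformers as support vector machines. arXiv:2308.16898.
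- [VRF26] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.
- [YKWL24] H. Yang, B. Kailkhura, Z. Wang, Y. Liang. Training dynamics of transformers to recognize word co-occurrence via gradient flow analysis. arXiv:2410.09605.

## Appendix A. The Rescaled Dynamical System

Class $j=+,-,0$ has $k_j=2,1,0$ targets and $L_j=L-1-k_j$ rare words per sentence. A vector in $\mathbb R^d$ is *symmetric* if it agrees on the two targets, is constant on the rare training words of each class, and vanishes on unseen words.

**Lemma A.1.** $G^*$ is symmetric, with $G_1^*=2+O(L/n)$, $G_3^*=-3+O(L/n)$, and entries $O(1/n)$ on rare words. The multipliers are positive on classes $\pm$, and class $0$ has margin greater than $2$. The singular value $\sigma$ is simple, its singular vectors are symmetric, and $L\sigma\to19.95\ldots$ as $L\to\infty$.

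*Proof.* Give each sentence of class $\pm$ the multiplier $\lambda_\pm/n_\pm$, and give class $0$ multiplier zero. Classes $\pm$ have margin $1$ when
$$(3+L_+/n_+)\lambda_+-2\lambda_-=1,\qquad-2\lambda_++(\tfrac32+L_-/n_-)\lambda_-=1.$$
The solution is $(7,10)+O(L/n)$. It satisfies the optimality conditions and gives the stated $G^*$.

The blocks of $LM^*$ involving rare words have operator norm $O(\sqrt{L/n})$. The remaining block tends to
$$\begin{pmatrix}4&14&4\\14&4&4\\-6&-6&9\end{pmatrix}.$$
Its singular values are $10$ on antisymmetric vectors and $((509\pm\sqrt{82681})/2)^{1/2}$ on symmetric ones. So $\sigma$ is simple. The word permutations preserving the training set commute with $M^*$, and hence fix its top singular vectors up to sign. The limit shows that the sign is $+$. ∎

In the rest of Appendices A and B, constants may depend on $L,n,d$. We work on the event, of probability tending to one, that the standard Gaussian norm bounds hold at initialization. Define
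$$\Lambda=|u(0)|\,m^{1/4}=(1+o(1))\sigma_1\sqrt{m_1}\,m^{3/4},\qquad g=G/\Lambda,\qquad\theta=m^{-1/4}[W_Q,W_K].$$
Then $|g(0)|\le m^{-3/4+o(1)}$ and $|\theta(0)|\lesssim\sigma_0m^{1/4}=m^{-1/4+o(1)}$.

Put $\zeta=(g,\theta)$, $f_i(\zeta)=y_iF(X_i)/\Lambda$ and $\Gamma=\min_if_i$. We have $f_i=y_i\langle g,\phi_i(\theta)\rangle$, where $\phi_i$ lists the total attention that each word receives. It is bounded, and $\phi_i=\chi_i+O(|\theta|^2)$.

Let $\omega=-\ell'$ and $\bar\omega=\frac1n\sum_i\omega(\Lambda f_i)$. Define
$$\lambda_i=\frac{\omega(\Lambda f_i)}{n\bar\omega},\qquad f_\lambda=\sum_i\lambda_if_i,\qquad r=\sum_i\lambda_iy_i\phi_i,\qquad ds=\frac{\bar\omega\Lambda}{\sqrt m}\,dt.$$
Derivatives of $f_\lambda$ are taken with $\lambda$ fixed. A prime denotes $d/ds$ until Appendix C.

**Lemma A.2.** Let $\varepsilon_1=m^{-2/5}$. For $s\le\log m$,
$$\theta'=\nabla_\theta f_\lambda,\qquad|g'-r|\le\varepsilon_1,\qquad f_\lambda\le\Gamma+\varepsilon_1,\qquad\Gamma(s)-\Gamma(s_0)\ge\int_{s_0}^s|r|^2-\varepsilon_1\quad(s_0\le s).\tag{1}$$
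As long as $\theta$ stays bounded, the original parameters travel a distance at most $m^{1/4+o(1)}$, and for $s\ge1$,
$$\log t=\Lambda(\Gamma+o(1)),\qquad\log(1/\widehat{\mathcal L})=\Lambda(\Gamma+o(1)).\tag{2}$$

*Proof.* Gradient flow gives $du/dt=\bar\omega m_1W_Vr$ and $dW_V/dt=\bar\omega ur^\top$. Hence $\theta'=\nabla_\theta f_\lambda$ and $g'=\mathcal Kr$, where
$$\mathcal K=\frac{|u|^2I+m_1W_V^\top W_V}{|u(0)|^2},\qquad(|u|^2)'=2m_1\sqrt m\langle g,r\rangle,\qquad(W_V^\top W_V)'=\sqrt m(gr^\top+rg^\top).$$
By continuity, $|g|\lesssim1+s$ and $\|\mathcal K-I\|\le m^{-1/2+o(1)}$. Also $|\theta'|\lesssim|g||\theta|$, so every such $s$ is reached in finite time.

Define $\Psi$ by $\ell(\Lambda\Psi)=n\widehat{\mathcal L}$. The function $\omega=1-e^{-\ell}$ is subadditive in $\ell$, so
$$\Psi'\ge\sum_i\lambda_if_i'=r^\top\mathcal Kr+|\theta'|^2.$$
Thus $\Gamma\ge\Psi\ge\Psi(0)\ge-m^{-3/4+o(1)}$. When $\Gamma\ge0$ we also have $\Psi\ge\Gamma-O(1/\Lambda)$. This proves the last bound in (1). The third follows from $\lambda_i\le2e^{-\Lambda(f_i-\max(\Gamma,0))}$.

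Both $\log(1/\bar\omega)$ and $\log(1/\widehat{\mathcal L})$ equal $\Lambda(\Gamma+O(\varepsilon_1))$. The margin $\Gamma$ is nondecreasing up to $\varepsilon_1$ and has a polylogarithmic Lipschitz constant. Integrating $dt/ds$ gives (2). Finally, the original parameters have speed at most $m^{1/4+o(1)}$ in time $s$. ∎

## Appendix B. Training Dynamics: Phase 2

Put $\gamma=1/|G^*|$, $\lambda^*=\gamma^2\lambda^{\rm svm}$ and $r_*=\gamma^2G^*$. Then $\lambda^*$ is a probability vector, and $r_*$ is the minimum-norm point in the convex hull of the $y_i\chi_i$. Let
$$\vartheta(s)=\sup_{[0,s]}|\theta|,\qquad\Xi=(1+s)\vartheta^2+m^{-1/6}.$$

**Lemma B.1.** While $s\le\log m$ and $(1+s)\vartheta$ is below a small constant,
$$\int_0^s|\lambda-\lambda^*|^2+|g-sr_*|\lesssim\Xi.$$

*Proof.* Let $r_\lambda=\sum_i\lambda_iy_i\chi_i=r+O(\vartheta^2)$ and $\Delta=g-sr_*$. Since $\langle r_*,r_\lambda-r_*\rangle\ge0$,
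$$\tfrac12(|\Delta|^2)'\le f_\lambda-f_{\lambda^*}+O\big((1+s)(\vartheta^2+\varepsilon_1)\big).$$
By (1), $f_\lambda-f_{\lambda^*}\le\varepsilon_1$, so $|\Delta|\lesssim(1+s)(\vartheta+m^{-1/5})$. Also $\vartheta(1)\le m^{-1/5}$. Consequently, for $s\ge m^{-1/6}$, the margins in class $0$ exceed $\Gamma$ by at least $\gamma^2s/2$. By (1), their weight has integral $O(m^{-1/6})$. It follows that
$$\langle\Delta,r_*\rangle\lesssim\Xi,\qquad\Gamma\le f_{\lambda^*}\le\gamma^2s+O(\Xi).$$

The $\chi_i$ are linearly independent, because each sentence has its own rare words. Hence $|r_\lambda|^2-\gamma^2\ge|r_\lambda-r_*|^2\gtrsim|\lambda-\lambda^*|^2$. The last bound in (1) now gives the integral estimate, and also $\Gamma\ge\gamma^2s-O(\Xi)$.

For every sentence of class $\pm$, we obtain $\langle\Delta,y_i\chi_i\rangle\ge-O(\Xi)$. The $\lambda^*$-average of these numbers is at most $O(\Xi)$, so each is $O(\Xi)$. Since $\Delta$ is within $O(\Xi)$ of the span of these $\chi_i$, we get $|\Delta|\lesssim\Xi$. ∎

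Let $\sigma_*=\gamma^4\sigma$ and $\varepsilon=1/\log m$. Define
$$\theta_0(s)=\sigma_0m^{1/4}e^{\sigma_*s^2/2},\qquad s_*=\sqrt{\frac{\log m}{2\sigma_*}},\qquad\theta_0(s_1)=m^{-1/8},\qquad\theta_0(s_2)=\varepsilon^{1/2+\iota},$$
where $\iota>0$ is a small constant chosen in Lemma C.3. Then $s_1\asymp s_*$, $s_2=(1+o(1))s_*$ and $\Lambda\gamma^2s_*=(1+o(1))\log T$.

Let $\mathbf e_*\in\mathbb R^{2d}$ be a top unit eigenvector of $H_*=\gamma^4\begin{pmatrix}0&M^{*\top}\\M^*&0\end{pmatrix}$. Let $\mathbf q$ be the direction of the Gaussian vector $\theta(0)\mathbf e_*$, whose norm is $(1+O(m^{-1/3}))\theta_0(0)$.

**Lemma B.2.** For $s\le s_2$, we have $\vartheta\lesssim\theta_0$ and
$$I(s):=\int_0^s\big(s|\lambda-\lambda^*|+\Xi\big)\,ds\lesssim s_*\theta_0(s)+m^{-1/14}=o(1).$$
For $s_1\le s\le s_2$,
$$\theta(s)=\theta_0(s)\big(\mathbf q\mathbf e_*^\top+O(s_*\theta_0(s)+m^{-\Omega(1)})\big).$$

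*Proof.* Write $p^i_{qk}$ for the attention weights in $X_i$. Then $\theta'=\theta H$, where
$$H=\begin{pmatrix}0&M^\top\\M&0\end{pmatrix},\qquad M_{kq}=\sum_{i:\,k,q\in X_i}\lambda_iy_ip^i_{qk}\Big(g_k-\sum_{k'}p^i_{qk'}g_{k'}\Big).$$
Lemma B.1 gives $\|H-sH_*\|\lesssim s|\lambda-\lambda^*|+\Xi$. While $I\le1$, Grönwall's inequality therefore gives $\vartheta\lesssim\theta_0$.

By Cauchy–Schwarz, $I(s_1)\le m^{-1/13}$. Cut $[s_1,s]$ into intervals of length $1/s_*$. Each contributes $O(s_*\theta_0+m^{-1/13})$ to $I$, and $\theta_0$ grows geometrically from one interval to the next. Summing proves the bound on $I$ and closes the continuity argument. The last claim follows from Duhamel's formula and the spectral gap of $H_*$. ∎

**Proof of Theorem 3.1.** By (2) and the two lemmas, time $T^\kappa$ corresponds to $s=(\kappa+o(1))s_*$. At that time $|\theta|=m^{-\Omega(1)}$ and $g=sr_*+o(1)$. Every sentence has $y\langle G^*,\chi(X)\rangle\ge1-O(L/n)$, by Lemma A.1. This proves the three claims. If $\theta$ is frozen, the proofs of Lemmas A.2 and B.1 apply with $\theta'=0$ until $s=\log m\gg s_*$. ∎

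**The reference flow.** Start at time $s_1$ from $\bar g=s_1r_*$ and $\bar\theta=m^{-1/8}\mathbf q\mathbf e_*^\top$. Let $\bar\zeta$ solve
$$\bar\zeta'=\nabla f_{\bar\lambda}(\bar\zeta),\qquad\bar\lambda\text{ a probability vector supported on }\{i:f_i(\bar\zeta)=\Gamma(\bar\zeta)\},\tag{3}$$
almost everywhere.

To construct a solution, use weights proportional to $e^{-kf_i}$ and let $k\to\infty$, taking a locally uniform limit of paths and a weak limit of weights. The approximating flows preserve symmetry and rank one. Hence $\bar\theta=\mathbf q(\alpha^\top,\beta^\top)$ with $\bar g,\alpha,\beta$ symmetric, and $\bar\lambda$ is constant on each class. The score of query $q$ on key $k$ is $\alpha_q\beta_k$.

The proofs of Lemmas B.1 and B.2 apply to $\bar\zeta$ from time $s_1$. Also, $f_i-\Gamma\ge0$ has derivative zero almost everywhere on its zero set. So $\Gamma'=|\bar\zeta'|^2$ along (3).

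**Lemma B.3 (Tracking).** Suppose $\bar\theta$ is bounded until a time $s_3=s_2+O(\log\log m/s_*)$. Then $|\zeta-\bar\zeta|\le m^{-\Omega(1)}$ on $[s_1,s_3]$.

*Proof.* Let $D=|\zeta-\bar\zeta|$. Let $\mathfrak h$ bound the Hessians of $f_\lambda$ and $f_{\bar\lambda}$ on the segment between the two points. Taylor's theorem and (1) give
$$\langle\nabla f_\lambda(\zeta),\zeta-\bar\zeta\rangle\le\Gamma(\zeta)+\varepsilon_1-\Gamma(\bar\zeta)+\mathfrak hD^2/2.$$
Adding the corresponding inequality for $\bar\zeta$ yields $\frac12(D^2)'\le\varepsilon_1(1+D)+\mathfrak hD^2$.

Lemmas B.1 and B.2 give $D(s_1)\le m^{-1/8-\Omega(1)}$. Until $s_2$,
$$\mathfrak h\le\sigma_*s+O\big(s|\lambda-\lambda^*|+s|\bar\lambda-\lambda^*|+s\theta_0^2+m^{-1/6}+\theta_0\big),$$
and the error term has bounded integral. So the amplification is $O(m^{1/8})$, and $D(s_2)\le m^{-\Omega(1)}$. Afterwards $\mathfrak h\lesssim s_*$ while $D\le1$, which costs only a power of $\log m$. ∎

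## Appendix C. Training Dynamics: Phase 3

### C.1 The Reduced System

We now study the reference flow and drop the bars. Put $v=|G^*|g/|g|$ and $d\tau=(|g|/|G^*|)\,ds$, with $\tau=0$ at $s_2$. A prime on a dynamical variable denotes $d/d\tau$.

Write $f_j=f_j(v,\theta)$ for the normalized margin of class $j$, and $w_j$ for its total weight. Put $\widehat\Gamma=\min_jf_j$ and $E=\widehat\Gamma-1$. We call class $j$ *active* if $w_j>0$; this implies $f_j=\widehat\Gamma$. Differentiating $\Gamma/|g|$ and using $\Gamma=\langle g,dg/ds\rangle$ gives
$$\theta'=\sum_jw_j\nabla_\theta f_j,\qquad E'\ge|\theta'|^2,\qquad|v-G^*|=O_{L,n}(\varepsilon(1+\tau)).\tag{4}$$
The last bound uses $|v'|\lesssim|g|^{-2}$ and Lemma B.1.

We name the coordinates as follows.

| | Target | $\mu_3$ | Rare word of class $j$ |
|---|---|---|---|
| Value | $v_T\approx2$ | $v_C\approx-3$ | $\nu_j=O(1/n)$ |
| Query | $a$ | $a_0$ | $y_jx_j$ |
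| Key | $b$ | $-c$ | $z_j$ |

Put $N=nL$, $N_j=n_jL_j$, $b_j=b-z_j$ and $c_j=c+z_j$.

**Proposition C.1.** For $L\ge L_0$, $n\ge L^2$ and $m$ large, $\widehat\Gamma$ reaches $\kappa_*-1/(2L)$ by time $\tau=O_{L,n}(\log\log m)$. Until then $|\theta|\le N$. Moreover, $b,c\ge N^{0.2}$ and $|z_j|\le1$ from the time when $\widehat\Gamma=\sqrt L$.

Consider a scalar query $\alpha$ in class $j$. Let $P_j(\alpha)$ be its total attention on targets, $R_j(\alpha)$ its attention on $\mu_3$, and $h_j(\alpha)$ its output. With $Z=k_je^{\alpha b_j}+e^{-\alpha c_j}+L_j$, we have $P_j=k_je^{\alpha b_j}/Z$ and $R_j=e^{-\alpha c_j}/Z$. Put
$$U_j=P_j(v_T-h_j)\asymp P_j(1-P_j),\qquad V_j=R_j(h_j-v_C)\asymp R_j(1-R_j).$$
Then $h_j'(\alpha)=b_jU_j+c_jV_j$. Writing $\sum_{\alpha\in j}$ for the sum over the $L$ queries of a sentence of class $j$, we have $f_j=y_j\sum_{\alpha\in j}h_j(\alpha)$ and
$$\begin{aligned}2a'&=2w_+h_+'(a)-w_-h_-'(a),&2b'&=\textstyle\sum_jw_jy_j\sum_{\alpha\in j}\alpha U_j(\alpha),\\a_0'&=\textstyle\sum_jw_jy_jh_j'(a_0),&c'&=\textstyle\sum_jw_jy_j\sum_{\alpha\in j}\alpha V_j(\alpha),\\N_jx_j'&=w_jL_jh_j'(y_jx_j),&N_jz_j'&=\textstyle w_jy_j\sum_{\alpha\in j}\alpha(V_j-U_j)(\alpha).\end{aligned}\tag{5}$$
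A query's contribution to an equation on the right is its *push* on that key.

Define
$$\mathcal A^2=2a^2+a_0^2,\qquad\mathcal B^2=2b^2+c^2,\qquad\mathcal X^2=\sum_jN_jx_j^2,\qquad\mathcal Z^2=\sum_jN_jz_j^2.$$
The following identities hold at $s_1$ and are preserved by (5):
$$\rho^2:=\mathcal A^2+\mathcal X^2=\mathcal B^2+\mathcal Z^2,\qquad2b-c+\sum_jN_jz_j=0.\tag{6}$$
We also use three elementary facts.

- **Scaling.** A frequent query's contribution to $\frac12(\mathcal A^2)'$ equals the sum of its pushes multiplied by $b$, $c$ and $z_j$, respectively.
- **Saturation.** If the targets' score exceeds all other scores by $\Delta$, or is below some other score by $\Delta$, then $U_j\lesssim Le^{-\Delta}$. The same holds for $\mu_3$ and $V_j$.
- **Entropy.** $|\alpha h_j'(\alpha)|\lesssim\log L$. Indeed, this is the covariance of values and scores under attention, and the mean gap to the largest score is at most the entropy.

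**Lemma C.2 (Convexity).** Let $j\in\{+,-\}$ and $B_j=h_j'(0)$. Put $p_+=P_+/2$ and $p_-=R_-$. For all $\alpha$,
$$y_j(h_j(\alpha)-h_j(0))\le LB_j\,y_j\alpha\,p_j(\alpha).$$

*Proof.* Let $\bar h=h_+(0)\approx1/L$, which exceeds both $v_C$ and $\nu_+$. Since $2(v_T-\bar h)=(\bar h-v_C)+L_+(\bar h-\nu_+)$,
$$h_+(\alpha)-\bar h=p_+(\alpha)\Big[(\bar h-v_C)(1-e^{-\alpha(b+c)})+L_+(\bar h-\nu_+)(1-e^{-\alpha b_+})\Big].$$
The bracket is concave in $\alpha$, vanishes at zero, and has slope $LB_+$ there. For class $-$, only $\mu_3$ has a value below $h_-(0)\approx-1/L$. The same argument applies with signs reversed. ∎

### C.2 Leaving Uniform Attention

**Lemma C.3.** Fix $L\ge L_0$ and $n\ge L^2$. For a suitable $\iota>0$ and large $m$, there is $\tau_1=O(\log(1/\varepsilon))$ at which $E\ge\varepsilon^{1-\iota}$, $\rho\le\varepsilon^{0.49}$ and $B_\pm>0$.

*Proof.* Class $0$ is inactive near $\theta=0$. Let $\chi_\pm,\xi_\pm$ be the class averages of $\chi_i,\xi_i$. At $v=G^*$,
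$$f_\pm=1+q_\pm+O(\rho^4),\qquad q_\pm=\pm A_\pm B_\pm,\qquad A_\pm=\langle\chi_\pm,\alpha\rangle,\qquad B_\pm=\langle\xi_\pm,\beta\rangle.$$

Let $\varphi$ be the angle between $\chi_+$ and $\chi_-$, and $\psi$ the angle between $\xi_+$ and $\xi_-$. As $L\to\infty$, the vectors $\chi_+,\chi_-,L\xi_+,L\xi_-$ tend to
$$(1,1,1),\qquad(\tfrac12,\tfrac12,1),\qquad(2,2,-3),\qquad(1,1,-3).$$
Thus $\sin^2\varphi\to1/9$ and $\sin^2\psi\to18/187$. In particular $0<\psi<\varphi<\pi/2$.

Take orthonormal coordinates $\alpha_\parallel,\alpha_\perp$ in the plane of $\chi_\pm$, with the first axis along $\chi_-$ and $\chi_+$ in the positive quadrant. Define $\beta_\parallel,\beta_\perp$ likewise from $\xi_\pm$. Put
$$Y_1=\beta_\parallel-\alpha_\parallel,\quad Y_2=\beta_\parallel+\alpha_\parallel,\quad Y_3=\alpha_\perp-\beta_\perp,\quad Y_4=\alpha_\perp+\beta_\perp.$$
With $\hat w_j=w_j|\chi_j||\xi_j|$ and $S_\pm=\frac12\sin(\varphi\pm\psi)>0$, the linear system $\theta'=\sum_jw_j\nabla q_j$ reads
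$$\begin{aligned}Y_1'&=(\hat w_--\hat w_+\cos\varphi\cos\psi)Y_1+\hat w_+(S_+Y_3+S_-Y_4),\\Y_2'&=-(\hat w_--\hat w_+\cos\varphi\cos\psi)Y_2+\hat w_+(S_-Y_3+S_+Y_4),\\Y_3'&=-\hat w_+\sin\varphi\sin\psi\,Y_3+\hat w_+(S_+Y_1+S_-Y_2),\\Y_4'&=\hat w_+\sin\varphi\sin\psi\,Y_4+\hat w_+(S_-Y_1+S_+Y_2).\end{aligned}$$
The positive orthant is invariant for all weights. By Perron–Frobenius at the weights $\lambda^*$, we can choose the sign of $\mathbf e_*$ so that its four coordinates are positive. Lemma B.2 then gives $Y_i(0)\gtrsim\rho(0)$.

In the orthant we have $B_->0$. Since $\psi<\varphi$, we also have $A_+/|\chi_+|+B_+/|\xi_+|>0$, so $q_+>0$ implies $B_+>0$. With $k=2/(\sin\varphi\sin\psi)$,
$$(\log Y_1+k\log Y_4)'\ge\hat w_-+\hat w_+\gtrsim1.$$
So the linear solution has norm $\gtrsim\rho(0)e^{\delta\tau}$, for a constant $\delta>0$.

Compare the reference flow with the linear solution that has the same initial point and the same weights $w(\tau)$. The vector fields differ by $O((\rho^2+\varepsilon(1+\tau))\rho)$. Take $\tau_1=\iota_1\log(1/\varepsilon)$, with $\iota_1$ so small that the Grönwall factor is at most $\varepsilon^{-0.01}$. Take $\iota=\delta\iota_1/2$. Then $\rho\le\varepsilon^{0.49}$, the two solutions differ by at most $\varepsilon^{1.4}$, and $\rho(\tau_1)^2\gtrsim\varepsilon^{1-2\iota}$.

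Since $q_\pm$ are quadratic, $(|\theta|^2)'\le4E+O(\varepsilon(1+\tau))$. As $E$ is nondecreasing, $E(\tau_1)\ge\varepsilon^{1-\iota}$. Therefore $q_\pm\ge E/2$ for the linear solution at $\tau_1$. Its $B_\pm$ are then positive and $\gtrsim\varepsilon^{0.51}$, which exceeds the comparison error. ∎

For $\tau_1\le\tau\le\varepsilon^{-\iota/2}$, the drift of $v$ is negligible compared with $E$. Both classes $\pm$ then have *gain* $f_j(v,\theta)-f_j(v,0)\ge0.9E$. By Lemma C.2, positive gain is impossible when $B_j=0$. Hence
$$B_+>0\quad\text{and}\quad B_->0\quad\text{throughout this range.}\tag{7}$$

**Convention.** If Proposition C.1 were false, it would fail along a sequence with $L\to\infty$ and $n\ge L^2$, with $m$ as large as we wish in terms of $L,n$. We show that its conclusion holds on a subsequence of any such sequence. In C.3–C.6, $o(1)$ refers to this sequence, and constants do not depend on $L,n,m$. The remaining stages take time at most $O(L\log(1/\varepsilon))+e^N$. So (7) applies, and the drift of $v$ can be neglected.

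### C.3 Motion of the Frequent Queries

**Lemma C.4.** There are a small constant $\eta$ and a large constant $K$ with the following properties. On an interval where $\rho^2\le\eta\min(10E,1)\sqrt N$, the signs $a>0>a_0$ persist if they hold initially. If also $LE\ge K$, then $b_j,c_j>0$ and
$$P_\pm(a),\ R_\pm(a_0)\gtrsim\min(E,1),\qquad ab,\ |a_0|c\ge\tfrac12\log(LE).$$

*Proof.* The rare queries contribute $O(\rho^2/\sqrt N)$ to each gain. So the frequent queries contribute at least $E/2$ in each of the classes $\pm$. By Lemma C.2 and (7), a query contributes positively only if $y_j\alpha>0$. Hence neither $a$ nor $a_0$ can reach zero.

It also follows that $P_+(a)\gtrsim E$ and $R_-(a_0)\gtrsim E$. Now use $P_+(a)\lesssim e^{ab_+}/L$, $R_-(a_0)\lesssim e^{|a_0|c_-}/L$ and $\mathcal A|z_j|\lesssim\eta$. ∎

Suppose in addition that $\mathcal A|z_j|=o(1)$. Put $J=e^{ab}/L$ and $R=R_+(a_0)$, and let $D_j$ be the gain from the rare queries. Direct substitution gives
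$$U_+(a)\sim\frac{4J}{(1+2J)^2},\qquad U_-(a)\sim\frac{2J}{(1+J)^2},\qquad V_+(a_0)\sim V_-(a_0)\sim3R(1-R),\tag{8}$$
$$f_+=1+\frac{8J}{1+2J}-3R+D_++o(1),\qquad f_-=1-\frac{2J}{1+J}+3R+D_-+o(1).\tag{9}$$
Without this additional hypothesis, (9) holds with a further error $O(\eta)$.

**Lemma C.5.** $E$ reaches $1/10$. At that time $a>0>a_0$, $\rho\le(\log L)^{O(1)}$ and $\mathcal X+\mathcal Z=o(1)$.

*Proof.* While $x_0=z_0=0$ we have $f_0\ge3-o(1)$. So class $0$ remains inactive. We treat three ranges of $E$.

*From $\tau_1$ until $LE$ equals a small constant $\delta_0$.* Up to $O(\rho^3)$, and up to $o(1)$ in the coefficients,
$$2a'L=2w_+LB_+-w_-LB_-,\qquad a_0'L=w_+LB_+-w_-LB_-,$$
$$2b'L=4w_+A_+-2w_-A_-,\qquad c'L=3w_+A_+-3w_-A_-.$$
Both linear maps are invertible. For a class with $w_j\ge1/2$, we have $LE\lesssim|A_j||LB_j|+\rho^4$. So $L|\theta'|\gtrsim\sqrt{LE}$ whenever $\rho^4$ is small compared with $LE$.

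Using $\rho'\le|\theta'|\le E'/|\theta'|$, we obtain $\rho\lesssim\varepsilon^{0.49}+\sqrt{LE}$. This maintains the smallness condition until $LE=\delta_0$. Also $E'\gtrsim E/L$, so this range takes time $O(L\log(1/\varepsilon))$ and has $\int\rho\,d\tau\lesssim L$.

At its end, (7) gives $A_+\gtrsim1$ and $-A_-\gtrsim1$. Since $A_+=2a+a_0+o(1)$ and $A_-=a+a_0+o(1)$, we have $a>0>a_0$.

*From $LE=\delta_0$ until $LE=K$.* Suppose provisionally that $\rho$ is bounded. Put
$$Q_+=2ae^{ab}+a_0e^{a_0b},\qquad Q_-=-ae^{-ac}-a_0e^{-a_0c}.$$
Summing Lemma C.2 over the queries, and using $0<LB_j\lesssim\rho$, gives $Q_\pm\gtrsim LE/\rho$. By (5),
$$2Lb'=(4w_+-2w_-)Q_++2w_-ae^{ab}+o(1),$$
$$Lc'/3=(w_--2w_+)Q_-+w_+|a_0|e^{-a_0c}+o(1).$$
We have $2ae^{ab}\ge Q_+$ and $|a_0|e^{-a_0c}\ge Q_-$. So $b'\gtrsim E/\rho$ if $w_-\le2w_+$, and $c'\gtrsim E/\rho$ otherwise. Thus $\rho|\theta'|\gtrsim E$ and $(\log\rho)'\lesssim(\log E)'$. This confirms that $\rho$ is bounded.

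*From $LE=K$ until $E=1/10$.* Suppose provisionally that $\rho\le L^{0.1}$. Then (8) and (9) hold with $D_j=o(1)$.

If $w_+\ge0.9w_-$, then $f_+\le1.1$. This forces $J\le2$, and hence $U_-(a)\le(25/36+o(1))\,2U_+(a)$. The terms $ac_jV_j(a)$ are $O(1/L)$. For large $K$ we get $aa'\gtrsim E\log(LE)$.

If $w_+<0.9w_-$, then $f_-\le1.1$, which forces $R\le0.71$. In the same way, $a_0a_0'\gtrsim E\log(LE)$.

In both cases $(\log\rho)'\lesssim E'/(E\log(LE))$, so $\rho\le(\log L)^{O(1)}$.

In the last two ranges $E'\gtrsim E^2/\rho^2$, so they take time at most $L^{1+o(1)}$. In all three, $N_j(|x_j'|+|z_j'|)\lesssim\rho$. Hence $\mathcal X+\mathcal Z\le L^{1+o(1)}/\sqrt N=o(1)$. ∎

### C.4 Growth of the Rare Queries

We need two bounds on the influence of the frequent queries.

**Lemma C.6.** Suppose $\mathcal B\gtrsim N^{0.1}$, $\rho\lesssim N^{1/4}$ and $\min(b,c)\ge-\frac12\max(b,c)$. Then
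$$|(\mathcal A^2-\mathcal Z^2)'|\lesssim N^{0.02}|\theta'|+N^{-0.01}.$$

*Proof.* Here $|x_j|,|z_j|\lesssim N^{-1/4}$. The rare queries have bounded scores, so their total pushes are $O(N^{-1/4})$.

First suppose $|b|,|c|\ge N^{-0.01}$. Frequent queries of size at least $N^{0.02}$ are saturated and negligible. The others contribute $O(N^{0.02}|\theta'|)$ to $(\mathcal A^2)'$ and $O(N^{0.02-1/4})$ to $(\mathcal Z^2)'$.

Next suppose $|b|<N^{-0.01}$, so that $c\gtrsim N^{0.1}$. Frequent queries of size at most $1$ contribute $O(|\theta'|+N^{-1/4})$. For the larger ones, $V_j$ is negligible by saturation. By the scaling identity, their contribution to $\frac12(\mathcal A^2-\mathcal Z^2)'$ is then $b$ times their total push on $b$. That push equals $2b'+O(1)$.

The case $|c|<N^{-0.01}$ is the same. ∎

**Lemma C.7.** Suppose $|z_j|\le1$ and $\max(b,c)\ge N^{0.22}$. Suppose also that either $\min(b,c)\ge N^{0.22}$, or both $\mathcal A|z_j|\le1$ and $\min(b,c)\ge-\frac12\max(b,c)$. Let $F_b$ be the total push of the frequent queries on $b$. If $b\ge N^{0.22}$ or $b\le0$, then
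$$|bF_b|\lesssim L^{-1/3}+N^{-0.2}|\theta'|.$$
The same statement holds for $c$.

*Proof.* Put $r=|\alpha b|$. If $\alpha b\le0$, then $U_j\lesssim e^{-r/2}/L$. If $\alpha<0$ and $b<0$, then $U_j\lesssim e^r/(L+e^{2r})$. In both cases $rU_j\lesssim L^{-1/3}$. This settles $b\le0$. The symmetric argument gives $|\alpha c|V_j\lesssim L^{-1/3}$ for all $\alpha>0$.

Now let $b\ge N^{0.22}$. Negative queries have been treated, and queries $\alpha\ge N^{-0.2}$ are saturated. For $0<\alpha<N^{-0.2}$, use the scaling identity. Its other terms are $O(N^{-0.2}|\theta'|)$, $O(L^{-1/3})$ and $O(N^{-0.2})$. ∎

Rare queries with $x_j\ge0$ push both $b$ and $c$ upward. Lemma C.7 and (4) therefore have the following consequence.

**(M)** Suppose the hypotheses of Lemma C.7 hold for a time $O(\sqrt N)$, with $\widehat\Gamma\le\sqrt L$, $\rho\le\sqrt N$ and $x_j\ge-o(N^{-1/2})$. If $b$ or $c$ is $\gtrsim N^{1/4}$, it subsequently decreases by at most $o(N^{1/4})$. If it is at least $-o(N^{1/4})$, it remains so.

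**Lemma C.8.** Within a further time $O(\sqrt N\log N)$, $\rho^2$ reaches $\eta\sqrt N$. Until then, $w_0=0$, the $x_j$ are nondecreasing, $\mathcal B\asymp\rho$, and $\mathcal A+\mathcal Z=o(N^{1/4})$.

*Proof.* Lemma C.4 applies. By (9), $\frac12(f_++f_-)\le2+O(\eta)+o(1)$, so class $0$ stays inactive.

Up to a factor $1+O(\eta)+o(1)$, we have $L_jh_j'(y_jx_j)=2k_jb+3c$. Also $|V_j-U_j|\le\frac12+o(1)$ at $a$, and $|V_j-U_j|\le\frac34+o(1)$ at $a_0$. The rare queries push on $z_j$ by $O(w_j\rho/\sqrt N)=o(w_j\mathcal A)$, because $\mathcal A\rho\gtrsim\log L$. Hence
$$N_+x_+'\ge2.8w_+\mathcal B,\quad N_-x_-'\ge1.4w_-\mathcal B,\quad N_+|z_+'|\le1.04w_+\mathcal A,\quad N_-|z_-'|\le0.84w_-\mathcal A.$$
In particular,
$$|z_j'|\le0.6\,(\mathcal A/\mathcal B)\,x_j'.\tag{10}$$

While $\mathcal A\le1.1\mathcal B$, this gives $\mathcal Z\le0.66\mathcal X+o(1)$. Then (6) gives $\mathcal B^2\ge\mathcal A^2+\mathcal X^2/2-o(1)$. Since $\rho\ge1$, the condition $\mathcal A\le1.1\mathcal B$ persists and $\mathcal B\asymp\rho$.

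Let $\mathcal X_1=\sum_j\sqrt{N_j}\,x_j$. Then $\mathcal X_1'\asymp\rho/\sqrt N\gtrsim(1+\mathcal X_1)/\sqrt N$, which proves the time bound.

Integrating Lemma C.6 from the last time that $\rho\le N^{0.1}$ gives $|\mathcal A^2-\mathcal Z^2|\le N^{0.492}$. Put $\mathcal Z_1=N^{0.246}+\sum_j\sqrt{N_j}\,|z_j|$. Then $\mathcal A\le\mathcal Z_1$ and $\mathcal B^2\ge\mathcal X_1^2/2-N^{0.492}$. Once $\mathcal X_1\ge N^{0.247}$, (10) gives
$$(\log\mathcal Z_1)'\le0.9\,(\log\mathcal X_1)'.$$
When $\mathcal X_1=N^{0.247}$ we have $\mathcal Z_1\lesssim N^{0.247}$. Therefore $\mathcal Z_1\lesssim N^{0.247+0.9\cdot0.003}=o(N^{1/4})$ throughout. ∎

### C.5 Both Frequent Keys Become Large

Measure time by $\varsigma=(\tau-\tau_2)/\sqrt N$, where $\tau_2$ is the end time in Lemma C.8. Put
$$\tilde b=N^{-1/4}b,\qquad\tilde c=N^{-1/4}c,\qquad\tilde x_j=N^{1/4}x_j.$$
A dot denotes $d/d\varsigma$. By (4),
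$$\dot E\ge2\dot{\tilde b}^2+\dot{\tilde c}^2+\sum_j(N_j/N)\,\dot{\tilde x}_j^2.\tag{11}$$

**Lemma C.9.** On a subsequence, $\tilde c(0)\gtrsim1$.

*Proof.* By (11), we may assume that the rescaled variables converge locally uniformly on $(-\infty,0]$, and that $w$ converges weakly to some $\bar w$. In this range $\dot{\mathcal X}_1\asymp\mathcal X_1$. So in the limit, $\tilde x_++\tilde x_-$ is positive and tends to zero at $-\infty$.

Suppose that $\tilde c(0)=0$ in the limit. By (M), $\tilde c\equiv0$, and hence $\tilde b>0$. By (5) and Lemma C.7, the limit satisfies
$$D_+=4(e^{\tilde x_+\tilde b}-1),\qquad D_-=2(1-e^{-\tilde x_-\tilde b}),$$
$$\pi_j\dot{\tilde x}_j=\bar w_j\,\partial_{\tilde x_j}D_j,\qquad2\dot{\tilde b}=\sum_j\bar w_j\,\partial_{\tilde b}D_j.\tag{12}$$

Before the limit, the query $a$ pushes on $c$ by $O(a/(L+e^{ab}))=o(N^{-1/4})$. By (8), for any fixed $\delta>0$,
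$$w_+\le(1-\delta)w_-\quad\Longrightarrow\quad\dot{\tilde c}\ge3w_-\tilde x_--o(1)\ \text{ and }\ \dot{\tilde x}_-\gtrsim1.\tag{13}$$

On a compact interval, call a time *typical* if $|\theta'|\le K_NN^{-1/4}$, where $K_N\to\infty$ slowly enough that $K_N(\sup\tilde c+N^{-1/4})\to0$. By (4) and (11), the other times have measure $o(1)$ and contribute $o(1)$ to the changes of the rescaled variables.

Take any limit point of $(J,R,w)$ along typical times. Lemma C.4 gives $J\in(0,\infty]$ and $R\in(0,1]$. Divide the equation for $a$ by $b$, and divide the equation for $c$ by $|a_0|\ge1/c$. This gives
$$\frac{8Jw_+}{(1+2J)^2}=\frac{2Jw_-}{(1+J)^2},\qquad(w_+-w_-)(1-R)=0.$$
If both classes are active, their margins in (9) are equal. So one of three cases holds.

1. $R<1$. Then $w_+=w_-$, $J=\infty$ and $D_+<D_-$.
2. $J<\infty$. Then $0<w_+<w_-$, $R=1$ and $D_+>D_-$.
3. $R=1$ and $J=\infty$. Then $f_\pm=2+D_\pm$.

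*The set $\{D_+>D_-\}$ is empty.* On a compact interval inside it, every limit point has $w_+<w_-$. So (13) applies at typical times with a fixed $\delta$. Then $\tilde c$ increases by a fixed amount, a contradiction.

*The set $\{D_+<D_-\}$ is empty.* On this set, the three cases give $\bar w_+\ge\bar w_-$. Consider any interval on which $D_+\le D_-$ and $\bar w_+\ge\bar w_-$. There $\tilde x_+\le\tilde x_-/2$, while (12) and $\pi_+<4\pi_-$ give $\dot{\tilde x}_+>\dot{\tilde x}_-/2$. Hence
$$\frac{\dot D_+}{D_+}\ge\frac{\dot{\tilde x}_+}{\tilde x_+}+\frac{\dot{\tilde b}}{\tilde b}>\frac{\dot{\tilde x}_-}{\tilde x_-}+\frac{\dot{\tilde b}}{\tilde b}\ge\frac{\dot D_-}{D_-}.\tag{14}$$
So a component of $\{D_+<D_-\}$ cannot have a finite left endpoint. It cannot extend to $-\infty$ either, since integration would give $\tilde x_+>\tilde x_-/2$.

*The remaining case is $D_+\equiv D_-=:D$.* Only case 3 occurs, so the monotone function $\widehat\Gamma$ converges to $2+D$. By (12),
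$$\dot D=2\dot{\tilde b}^2+\sum_j\pi_j\dot{\tilde x}_j^2.$$
Compare this with (11). Weak lower semicontinuity shows that $\dot{\tilde c}\to0$ in $L^2$ on compact subsets of $(-\infty,0)$. Since $\tilde x_->0$, (13) forces $\bar w_+\ge\bar w_-$. Now (14) contradicts $D_+\equiv D_-$. ∎

**Lemma C.10.** On a subsequence, $\widehat\Gamma$ reaches $\sqrt L$ by a time $\varsigma=O(1)$. At that time
$$b,c\gtrsim N^{1/4},\qquad\mathcal A+\mathcal Z=o(N^{1/4}),\qquad0<x_j\lesssim N^{-1/4}\log L.$$

*Proof.* Fix a large $S$, and run until $\varsigma=S$ or $\widehat\Gamma=20$. We claim that the $x_j$ are nondecreasing and
$$\rho^2\lesssim(1+\varsigma)\sqrt N,\qquad\mathcal A+\mathcal Z=o(N^{1/4}),\qquad\tilde c\ge\tilde c(0)-o(1),\qquad\tilde b\ge-o(1).\tag{15}$$

Assume provisionally that $\rho\le C_SN^{1/4}$, $\mathcal A|z_j|\le1$, $\tilde c\ge\tilde c(0)/2$ and $\tilde b\ge-\delta_S$, where $C_S$ is large and $\delta_S$ is then chosen small. We have $h_j'(y_jx_j)>0$, so the $x_j$ are nondecreasing. The last two bounds in (15) follow from (M). The second follows from Lemma C.6, the bound $\mathcal Z'\lesssim(\mathcal A+1)/\sqrt N$, and Grönwall's inequality.

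An active class has $f_j\le20$. This bounds $x_+b$ for class $+$, and $x_jc$ for the other classes. Hence $(\mathcal X^2)'\lesssim1$, with a constant independent of $S$. This proves (15).

Next we show that $\tilde b\gtrsim1$ at some time in this interval. If $\widehat\Gamma$ reaches $20$, then $x_+b\ge1$ and we are done. Otherwise, suppose $\sup_{[0,S]}\tilde b\to0$.

For $j\in\{-,0\}$, we have $\dot{\tilde x}_j\gtrsim w_j$, and $\tilde x_j\lesssim1$ whenever the class is active. So $\int(w_-+w_0)\,d\varsigma\lesssim1$. For a small constant $\delta$, we therefore have $w_+\ge1-\delta$ outside a set of measure $O(1)$.

Outside that set, $\dot{\tilde x}_+\gtrsim1$ as long as $\tilde x_+\tilde c\le1$. So $\tilde x_+\gtrsim1$ after a bounded time. Positive frequent queries push $b$ upward there, since $U_-\lesssim U_+$. Negative ones push by at most
$$O\Big(\frac{|\alpha|e^{|\alpha|c/2}}{L+e^{|\alpha|c}}\Big)=o(N^{-1/4}).$$
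Thus $\dot{\tilde b}\gtrsim1$ outside a set of measure $O(1)$. On that set, $\tilde b$ changes by $O(1)$, by (11). These constants do not depend on $S$, so a large $S$ gives a contradiction.

We now have a time at which $b,c\gtrsim N^{1/4}$. Continue until $\widehat\Gamma=\sqrt L$. In an active class, the rare queries place attention $O(L^{-1/2})$ on the frequent words. Hence $L_jh_j'(y_jx_j)\gtrsim N^{1/4}\widehat\Gamma$ and $x_j\lesssim N^{-1/4}\log L$. By (11), $d\widehat\Gamma/d\varsigma\gtrsim\widehat\Gamma^2$, so this takes bounded time.

Meanwhile (M) preserves the lower bounds on $b,c$. Frequent queries of size at least $1$ are saturated, so $\mathcal A$ stays $o(N^{1/4})$. The entropy bound gives $N_j|z_j'|\lesssim LN^{-1/4}\log L$, so $\mathcal Z$ stays $o(N^{1/4})$. Finally, $f_j\ge\sqrt L$ forces $x_j>0$. ∎

### C.6 Saturation: Proof of Proposition C.1

Choose $\beta_0\asymp N^{1/4}$ with $b,c\ge2\beta_0$ at the time given by Lemma C.10. Continue while $\widehat\Gamma<\kappa_*-1/(2L)$ and
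$$b,c\ge\beta_0,\qquad c\le N^{0.26},\qquad\rho\le N^{0.8},\qquad|z_j|\le1.\tag{16}$$
Under (16), all $h_j'$ are positive. We show that none of the bounds in (16) becomes tight, and that this stage is finite.

**The negative classes have small total weight.** If $j\in\{-,0\}$ is active, then $\sqrt L\le f_j\le2L+O(1)$. This gives $L^{-1/2}\lesssim R_j(-x_j)\le0.7$. Hence $N_jx_j'\gtrsim w_j\sqrt L\beta_0$ and $x_j\lesssim\log L/\beta_0$. Therefore
$$\mathcal W:=\int(w_-+w_0)\,d\tau\lesssim\frac{\sqrt N\log L}{\sqrt L}.$$

By the entropy bound, the frequent queries of these classes change each of $a^2,a_0^2,b^2,c^2$ by $O(\mathcal W\log L)=o(\sqrt N)$ in total. Their rare queries push $b,c$ upward. All pushes of those rare queries are $O(N_jx_jx_j'/\beta_0)$, and so have integral $O(N^{1/4}\log^2L)$. In particular, $z_-$ and $z_0$ stay $o(N^{-1/4})$.

**Lower bounds on the keys.** For $\alpha\in\{a,a_0,x_+\}$, let $\alpha'_{(+)}\ge0$ be the part of its velocity due to class $+$. This class pushes $b$ or $c$ downward only through negative queries. It then decreases $b^2$ and $c^2$ at rate $O(\sum_{\alpha<0}|\alpha|\alpha'_{(+)})$.

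Integrating the derivative of $\min(\alpha,0)^2$ shows that this rate has integral $o(\sqrt N)$. Hence $b,c\ge(2-o(1))\beta_0$. The same calculation shows that $a,a_0\ge-o(\beta_0)$.

**Upper bound on $c$.** For $\alpha>0$, we have $P_+\ge1/L$ and $R_+\le(1-P_+)e^{-\alpha c_+}/L_+$. So $V_+\lesssim e^{-\alpha\beta_0/2}U_+$. The push from class $+$ on $c$ is therefore
$$O\big(\beta_0^{-1}\alpha e^{-\alpha\beta_0/2}\alpha'_{(+)}\big)$$
for each frequent query, and $N_+$ times this for the rare queries together. Its integral is $O(N/\beta_0^3+\mathcal W\log L/\beta_0)$. Adding the negative classes gives $c\lesssim N^{1/4}\log^2L$.

**Upper bound on the queries.** When class $+$ is active, one of its queries $\alpha_*$ has $v_T-h_+(\alpha_*)\gtrsim L^{-2}$. It satisfies $-o(\beta_0)\le\alpha_*\le1$.

If $\alpha_*\ge0$, then $U_+(\alpha_*)\gtrsim L^{-3}$. If $\alpha_*<0$, then $V_+(\alpha_*)\gtrsim e^{-|\alpha_*|c_+}/L$. In both cases, its velocity due to class $+$ is at least
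$$w_+\exp\big(-o(\beta_0N^{0.26})\big).$$
The integral of this velocity is $O(\beta_0+N^{0.8}\mathcal W)\le N^2$, because only the negative classes move a query backward. Hence
$$\int w_+\,d\tau\le\exp\big(o(\beta_0N^{0.26})\big).\tag{17}$$

By saturation, a query $\alpha\ge N^{0.26}$ has velocity at most $w_+N^2e^{-\beta_0N^{0.26}/2}$. By (17), no query exceeds $N^{0.26}+1$. Thus $\rho\lesssim N^{0.76}$, and the second identity in (6) gives $|z_+|\lesssim N^{-0.24}$.

All bounds in (16) are therefore strict. By (17) and the bound on $\mathcal W$, the stage lasts less than $e^N/2$. It must end with $\widehat\Gamma=\kappa_*-1/(2L)$. ∎

### C.7 Proof of Theorems 3.2 and 3.3

Fix $L\ge L_0$ and $n\ge L^2$. Proposition C.1 verifies the hypothesis of Lemma B.3. So the true flow stays within $m^{-\Omega(1)}$ of the reference flow until $\widehat\Gamma=\kappa_*-1/(2L)$.

From $s_2$ to that time, $g=\gamma^2s_*(G^*+o(1))$ as $m\to\infty$. By (2),
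$$G=(G^*+o(1))\log T,\qquad\log t=(\widehat\Gamma+o(1))\log T.$$
Hence, for $1<\kappa\le\kappa_*-1/L$, time $T^\kappa$ lies in this range and has $\widehat\Gamma=\kappa+o(1)$. Uniform attention gives normalized margin $1+o(1)$, so attention is bounded away from uniform. This proves Theorem 3.2. The claim about the training loss follows from (2).

Now let $\kappa\ge\kappa_*-1$. Below, $o(1)$ is small when $L$ is large and then $m$ is large. Define the deficit of a query by $\delta(\alpha)=v_T-h_+(\alpha)\ge(2-o(1))(1-P_+(\alpha))$. The deficits in a positive sentence sum to at most $1+o(1)$. For a negative class, $f_j\ge2L-O(1)$ forces $R_j(-x_j)\ge2/3-o(1)$. This proves the first item of Theorem 3.3.

In particular, $2\delta(a)+\delta(a_0)\le1+o(1)$, and so $a,a_0>0$.

Consider a fresh sentence with $k$ targets. In the reference flow, its rare words have query, key and value zero. Their queries contribute $2k-3+o(1)$ in total.

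Replacing the key $z_+$ by zero changes the deficits of $a$ and $a_0$ by $o(1)$. Indeed, $|z_+|/b\le N^{-0.2}$, so either $\alpha z_+=o(1)$ or the query is saturated with both keys. Removing one target halves the odds of attending to a target, up to a factor $1+o(1)$. It therefore at most doubles each deficit, up to $o(1)$. Thus
$$\frac{F(X)}{\log T}\ \begin{cases}\ge1+6-(2\delta(a)+\delta(a_0))-o(1)\ge6-o(1),&k=2,\\ \ge-1+4-2(\delta(a)+\delta(a_0))-o(1)\ge1-o(1),&k=1,\\ \le-3+o(1),&k=0.\end{cases}$$
This proves the second item.

A fresh sentence is therefore misclassified exactly when it belongs to class $-$, and its loss is then at least $\frac12\log T$. In each class, a test sentence is fresh with probability at least $1-nL^2/(d-3)$. The third item follows. ∎
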